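# The Shape of the Group Subproblem Hierarchy for Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group subproblem bounds of Sandıkçı, Kong and Schaefer increase to the optimal value of a two-stage stochastic mixed-integer program as the group size $k$ grows to the number $K$ of scenarios. Those authors conjectured that the marginal benefit of a larger group decreases with $k$. We study programs in which $N$ first-stage solutions, all with finite recourse costs, suffice to solve every group subproblem. The gap at level $k$ is shown to be a convex function of $\sqrt{1/k-1/K}$ up to an error $60M(\ln N)/k$, where $M$ measures the range of the scenario costs. The order of this error is optimal.

Our main result is a local form of this law. Suppose that no scenario moves the cost difference of two solutions by more than $L$ standard deviations. Then the same function gives the gain between two levels up to a factor $1\pm\varepsilon$ and an additive term $\delta M$, once the lower level and the distance between the levels exceed $L^2\,\mathrm{poly}(1/\varepsilon,\ln(NK/\delta))$. To this accuracy, the conjecture holds over such windows up to level $3K/4$. It is false for single steps, and neither the fraction $3/4$ nor the exponent of $L$ can be improved. We also characterize the limiting shapes of the hierarchy on scales above the error term, and we show that the companion upper bounds need not be monotone.

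## 1 Introduction

The subject of this paper is the two-stage stochastic mixed-integer program (SMIP)

$$RP=\min\Big\{c^Tx+\sum_{i=0}^Kp_iQ_i(x)\ :\ Ax=b,\ x\in\mathbb X\Big\},$$

where

$$Q_i(x)=\min\{d_i^Ty\ :\ T_ix+W_iy=h_i,\ y\in\mathbb Y\}.$$

The sets $\mathbb X\subseteq\mathbb R_+^{n_1}$ and $\mathbb Y\subseteq\mathbb R_+^{n_2}$ are nonnegative orthants with some coordinates restricted to be integer. Scenario $0$ is a *reference scenario* and may have probability zero. The scenarios in $S=\{1,\dots,K\}$, $K\ge2$, have positive probabilities.

Building on Birge [1], Sandıkçı, Kong and Schaefer [14] bound $RP$ by solving, for each group of $k$ scenarios, the problem that contains only this group and the reference scenario. A weighted average of the optimal values is a lower bound $EGSO(k)$. The best of the first-stage solutions gives an upper bound $EFGS(k)$. They prove that

$$EGSO(1)\le EGSO(2)\le\dots\le EGSO(K)=RP.\tag{1}$$

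Higher levels are expensive, so one wants to know what they will gain. All the experiments in [14] satisfy

$$EGSO(k)-EGSO(k-1)\ \ge\ EGSO(k+1)-EGSO(k).\tag{2}$$

The authors conjecture this decreasing marginal benefit and ask for conditions that guarantee it, with the aim of predicting the bounds. They also ask whether $EFGS(k)$ is monotone.

Later work has extended the bounds to several stages [10, 15] and has optimized the choice of groups [13]. For independent samples, the analogue of (1) is proved in [11], and the optimal value of a fixed problem has a limit law given by the minimum of a Gaussian process [8, 16]. We know of no earlier result on the shape of the sequence (1) that is uniform over instances.

We associate with an instance a convex function $\varphi$ that depends only on the means and covariances of the scenario costs. We assume that a set of $N$ first-stage solutions with finite recourse costs contains an optimal solution of every group subproblem. Put $\sigma_k=\sqrt{1/k-1/K}$. With $M$ and $L$ as in Definition 2, the results are as follows.

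- The gap $RP-EGSO(k)$ equals $\varphi(\sigma_k)$ up to $60M(\ln N)/k$ (Theorem 1). On scales above this error, convexity in $\sigma_k$ is the only restriction on the limiting shape other than (1) (Theorem 2).
- The gain $EGSO(l)-EGSO(k)$ equals $\varphi(\sigma_k)-\varphi(\sigma_l)$ up to a factor $1\pm\varepsilon$ and an additive $\delta M$, provided that $k$ and $l-k$ exceed $L^2\,\mathrm{poly}(1/\varepsilon,\ln(Nl/\delta))$ (Theorem 3). So (2) holds to this accuracy for short windows of levels up to $3K/4$.
- The distance between the upper and lower bounds at level $4k$ is at most the gain from level $k$ to level $4k$, plus $90M(\ln N)/k$ (Theorem 4).

The closest work in probability concerns Gaussian approximation of maxima of sums of independent vectors [3]. Near-optimal and optimal rates for arbitrary covariance were recently obtained by Lopes and Masini [9], Chernozhukov, Chetverikov, Kato and Koike [4], and He and Cheng [6]. Section 3.1 uses two ideas from that work: the log-concavity of first derivatives [6, 9] and the implicit entropy correction of [6]. We combine them with Stein's exchangeable pairs [17], because groups are drawn without replacement.

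Theorem 3 does not follow by subtracting two approximations of this kind. When the gap has order $k^{-1/2}$, a window of $m$ levels gains about $mk^{-3/2}$. An error of order $1/k$ at each end hides this gain unless $m\gg\sqrt k$. We reach windows of polylogarithmic length by using a feature of the hierarchy itself: every group subproblem has a hierarchy of its own.

Section 2 defines the bounds and the function $\varphi$. Section 3 treats the lower bounds and ends with counterexamples. Section 4 treats the upper bounds, and Section 5 discusses limitations and open questions.

## 2 Group subproblems and their Gaussian model

We first recall the bounds and then write them as expectations over a random group. Let $q_i(x)=c^Tx+Q_i(x)$, $F(x)=\sum_{i=0}^Kp_iq_i(x)$ and $p(\Gamma)=\sum_{i\in\Gamma}p_i$.

**Definition 1** ([14]) *For a nonempty $\Gamma\subseteq S$, the group subproblem is*

$$z^*(\Gamma)=\min\Big\{p_0q_0(x)+(1-p_0)\sum_{i\in\Gamma}\frac{p_i}{p(\Gamma)}q_i(x)\Big\},$$

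*where $x$ ranges over the first-stage solutions with a feasible recourse in the scenarios of $\Gamma\cup\{0\}$. Let $x_\Gamma$ be an optimal solution. Then*

$$EGSO(k)=\frac1{\binom{K-1}{k-1}(1-p_0)}\sum_{|\Gamma|=k}p(\Gamma)z^*(\Gamma).$$

*The bound $EFGS(k)$ is the least value of $F$ among the $x_\Gamma$ with $|\Gamma|=k$ and an optimal solution for the reference scenario alone.*

The following assumption is in force throughout.

**Assumption 1** *All the $x_\Gamma$ lie in a set $\mathcal X$ of $N\ge2$ feasible first-stage solutions, and $Q_i(x)$ is finite for all $x\in\mathcal X$ and $i=0,\dots,K$.*

Only $\ln N$ enters our estimates. With a binary first stage and finite recourse costs, $\ln N\le n_1\ln2$. Lemma 1 covers continuous first-stage variables.

**Lemma 1** *Suppose that each single-scenario problem has a bounded feasible set, and that every feasible first-stage solution has a feasible recourse in every scenario. Let $x$ have $d$ continuous coordinates. Let the integer parts of $x$ and of each recourse vector take at most $N_1$ and $N_2$ values, respectively. Then the $x_\Gamma$ can be chosen from a set of at most $N_1\big(2^{n_2+1}(K+1)N_2\big)^d$ points.*

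**Proof.** Choose an optimal solution of the group subproblem that is a vertex once its integer variables are fixed. It is the unique solution of the equality constraints when the integer variables and the variables equal to zero are held fixed.

Under this fixing, the first-stage constraints confine the continuous part of $x$ to an affine subspace of $\mathbb R^d$. So do the constraints of each scenario, after projection. These subspaces meet in a single point. The first-stage subspace and at most $d$ scenario subspaces already determine that point.

Given the integer part of $x$, there are at most $2^d$ first-stage subspaces and at most $(K+1)N_22^{n_2}$ scenario subspaces. □

For $i\in S$ and $\Gamma\subseteq S$, define vectors indexed by $\mathcal X$:

$$f_i=\frac{Kp_i}{1-p_0}\big(p_0q_0+(1-p_0)q_i\big),\qquad F_\Gamma=\frac1{|\Gamma|}\sum_{i\in\Gamma}f_i .$$

Thus $F_S=F$. Maxima and minima of vectors are taken over their coordinates, and $\operatorname{osc}(v)=\max v-\min v$.

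**Lemma 2** *If $\Gamma$ is a uniformly random $k$-subset of $S$, then $x_\Gamma$ minimizes $F_\Gamma$ and $EGSO(k)=\mathbb E\min F_\Gamma$.*

**Proof.** The vector $F_\Gamma$ is the objective in Definition 1 multiplied by $Kp(\Gamma)/(k(1-p_0))$. Also, $\binom{K-1}{k-1}=\frac kK\binom Kk$. □

The lower bounds therefore depend only on the table $(f_i(x))$. Conversely, every finite table comes from an SMIP. Take $p_0=0$ and $p_i=1/K$, let $x$ range over the unit vectors of $\{0,1\}^N$, and let the recourse be $y=x$ with cost vector $f_i$.

**Definition 2** *Let $u_i=f_i-F$ and $\Delta=F-RP$. Let $G$ be the centered Gaussian vector with covariance $\frac1{K-1}\sum_{i\in S}u_iu_i^T$. The Gaussian model of the instance is*

$$\varphi(\tau)=\mathbb E\max(\tau G-\Delta),\qquad\tau\ge0.$$

*Let $s(x,x')$ be the standard deviation of $G(x)-G(x')$. The cost range is $M=\max_{i,j}\operatorname{osc}(f_i-f_j)$. The outlier ratio is the least $L\ge1$ such that*

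$$|u_i(x)-u_i(x')|\le L\,s(x,x')\quad\text{for all }i,x,x'.$$

The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. Hence it is nondecreasing, and $\varphi(a\tau)\ge a\varphi(\tau)$ for $a\ge1$. Also, $2s(x,x')^2$ is the mean square of $(f_i-f_j)(x)-(f_i-f_j)(x')$ over pairs $i\ne j$. This gives $s(x,x')\le M/\sqrt2$ and $\varphi(\tau)\le\tau M\sqrt{\ln N}$. Our theorems are trivial when $M=0$, so we assume $M>0$.

For a uniformly random $k$-subset $\Gamma$, the vector $Z=F-F_\Gamma$ has mean zero and the covariance of $\sigma_kG$. Define

$$D_k(r)=\mathbb E\max(rZ-\Delta),\qquad w_k=\mathbb EZ(x_\Gamma)=\mathbb EF(x_\Gamma)-EGSO(k).$$

At $r=1$ the maximum is attained at $x_\Gamma$. Evaluating at $x_\Gamma$ for other $r\ge0$ gives

$$D_k(1)=RP-EGSO(k),\qquad D_k(r)\ge D_k(1)+(r-1)w_k.\tag{3}$$

Below, derivatives of convex functions are right derivatives, and the constants in $O(\cdot)$ are absolute.

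## 3 The shape of the lower bounds

We begin with a comparison between a random group and a Gaussian vector. We then describe $EGSO$ over the whole range of levels and over short windows. Finally, we show by examples that the qualifications in these results are needed.

### 3.1 A comparison for random groups

Let $\mu$ be a positive probability vector on a finite set. The soft maximum with parameter $\theta>0$ is

$$\operatorname{smax}_\theta(y)=\theta\ln\sum_x\mu(x)e^{y(x)/\theta}.$$

In this subsection $G$ is an arbitrary centered Gaussian vector. For $s\ge0$, put

$$\psi_s(z)=\mathbb E\operatorname{smax}_1(z+\sqrt s\,G),\qquad\pi=\nabla\psi_s(z),\qquad\ell=\ln(\pi/\mu).$$

Let $H$ be the Jacobian of $\ell$ with respect to $z$. With $\langle v,w\rangle=\sum_x\pi(x)v(x)w(x)$, define

$$\mathcal A(v)=\langle v,Hv\rangle=\nabla^2\psi_s(z)[v,v],\qquad\mathcal J(v)=\langle Hv,Hv\rangle .$$

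Lemmas 3 and 4 adapt the construction in [6, Section 4] from smoothed indicators to soft maxima.

**Lemma 3** *The matrix $I-H$ is stochastic, and $H$ is self-adjoint for $\langle\cdot,\cdot\rangle$ with spectrum in $[0,1]$. Derivatives with respect to $z$ in a direction $w$ satisfy*

$$|\partial_w\mathcal A(v)|\le\operatorname{osc}(w)\mathcal J(v),\qquad|\partial_w\mathcal J(v)|\le\operatorname{osc}(w)\mathcal J(v)+2\operatorname{osc}(v)\sqrt{\mathcal J(v)\mathcal J(w)}.$$

**Proof.** Let $\omega$ be the random probability vector proportional to $\mu e^{z+\sqrt sG}$. Then $\pi=\mathbb E\omega$ and $H=I-P$, where $P(x,x')=\mathbb E[\omega(x)\omega(x')]/\pi(x)$. The matrix $P$ is stochastic, self-adjoint and positive semidefinite. This proves the first statement. It also shows that $|\partial_v\ell(x)|\le\operatorname{osc}(v)$.

Each $\ln\omega(x)$ is jointly concave in $(z,G)$. Marginals of log-concave functions are log-concave [12], so each $\ell(x)$ is concave in $z$. We have

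$$\partial_v^2\pi=\pi\big[(\partial_v\ell)^2+\partial_v^2\ell\big],$$

and the coordinates of this vector sum to zero. Hence

$$\sum_x\pi(x)|\partial_v^2\ell(x)|=\mathcal J(v),\qquad\sum_x|\partial_v^2\pi(x)|\le2\mathcal J(v).\tag{4}$$

Now $\partial_w\mathcal A(v)=\sum_xw(x)\partial_v^2\pi(x)$. Subtracting the midpoint of its range from $w$ gives the first bound.

For the second bound, write

$$\partial_w\mathcal J(v)=\sum_x\pi(x)\big[\partial_w\ell\,(\partial_v\ell)^2+2\,\partial_v\ell\,\partial_v\partial_w\ell\big](x).$$

Concavity gives $|\partial_v\partial_w\ell|\le|\partial_v^2\ell|^{1/2}|\partial_w^2\ell|^{1/2}$. The Cauchy–Schwarz inequality and (4) complete the proof. □

Fix $\lambda\in\{-1/5,1/5\}$. The map $\lambda\ell$ is $2/5$-Lipschitz in the maximum norm. So for each $y$ and $s$ there is a unique $z$ with

$$z+\lambda\ell(z)=y.$$

Put $\Psi_s(y)=\psi_s(z)$, and write $\mathcal A_y$ and $\mathcal J_y$ for the two forms at this $z$. The function $\Psi$ is continuous for $s\ge0$. By the implicit function theorem, it is smooth for $s>0$.

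**Lemma 4** *The following statements hold.*

(a) *$\Psi_0=\operatorname{smax}_{1+\lambda}$, and $\lambda\Psi_s(y)\le\lambda\psi_s(y)$.*

(b) *$\partial_s\Psi_s(y)=\frac12\mathbb E\mathcal A_y(G)$, and $\lambda^{-1}\big(\mathcal A_y(v)-\nabla^2\Psi_s(y)[v,v]\big)\ge\frac56\mathcal J_y(v)$.*

(c) *If $\operatorname{osc}(v),\operatorname{osc}(w)\le\beta$ and $|r|\le1$, then*

$$|\mathcal A_{y+rw}(v)-\mathcal A_y(v)|\le2\beta e^{6\beta}\big(\mathcal J_y(v)+\mathcal J_y(w)\big),$$

$$|\mathcal A_{y+rv}(v)-\mathcal A_y(v)|\le2\beta e^{6\beta}\mathcal J_y(v),\qquad\mathcal J_{y+rv}(v)\ge e^{-6\beta}\mathcal J_y(v).$$

**Proof.** (a) For $s=0$ we have $y=(1+\lambda)z-\lambda\psi_0(z)\mathbf 1$. Hence $\operatorname{smax}_{1+\lambda}(y)=\psi_0(z)$.

If $\lambda>0$, convexity gives $\psi_s(y)-\psi_s(z)\ge\lambda\sum_x\pi\ln(\pi/\mu)\ge0$. If $\lambda<0$, the inequalities of Jensen and Hölder give

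$$\psi_s(y)-\psi_s(z)=\mathbb E\ln\sum_x\omega\,(\pi/\mu)^\lambda\le\ln\sum_x\pi^{1+\lambda}\mu^{-\lambda}\le0.$$

(b) Since $\sum_x\pi(x)=1$, every variation of $(s,z)$ satisfies $\pi^Td\ell=0$. Thus $\pi^Tdz=\pi^Tdy$ and

$$d\Psi=\pi^Tdy+(\partial_s\psi_s)(z)\,ds.$$

The heat equation for $\psi_s$ gives the first claim.

The Jacobian of $z$ with respect to $y$ is $R=(I+\lambda H)^{-1}$. It is self-adjoint, commutes with $H$, and has spectrum in $[5/6,5/4]$. The second claim follows from

$$\nabla^2\Psi_s[v,v]=\langle v,HRv\rangle=\mathcal A_y(v)-\lambda\langle Hv,RHv\rangle.$$

(c) Along the line $y+rw$, the point $z$ has velocity $Rw$. Since $\operatorname{osc}(Hw)\le2\operatorname{osc}(w)$, the Neumann series gives $\operatorname{osc}(Rw)\le2\beta$. Moreover, $\mathcal J(Rw)\le(5/4)^2\mathcal J(w)$. Lemma 3 yields

$$\Big|\frac d{dr}\mathcal A(v)\Big|\le2\beta\mathcal J(v),\qquad\Big|\frac d{dr}\mathcal J(v)\Big|\le2\beta\mathcal J(v)+\tfrac52\beta\sqrt{\mathcal J(v)\mathcal J(w)}.$$

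It follows that each of $\mathcal J(w)$ and $\mathcal J(v)+\mathcal J(w)$ has a derivative of absolute value at most $6\beta$ times itself. Gronwall's inequality and integration in $r$ give all three bounds. □

Proposition 1 is the comparison that we need for sampling without replacement.

**Proposition 1** *Let $v_1,\dots,v_K$ be vectors with sum zero and $\operatorname{osc}(v_i-v_j)\le\beta$, where $\beta>0$. Let $V=\sum_{i\in\Gamma}v_i$ for a uniformly random $k$-subset $\Gamma$, with $1\le k<K$. Let $G$ be centered Gaussian with the covariance of $V$. Then, for every vector $\alpha$,*

$$\mathbb E\operatorname{smax}_{60\beta}(\alpha+V)\le\mathbb E\operatorname{smax}_{50\beta}(\alpha+G)\le\mathbb E\operatorname{smax}_{40\beta}(\alpha+V).$$

**Proof.** By scaling, assume $\beta=1/50$. Choose $i\in\Gamma$ and $j\notin\Gamma$ uniformly, and put $U=v_i-v_j$ and $\kappa=k(K-k)/(2K)$. Then $\mathbb E[U\mid\Gamma]=V/(2\kappa)$, and $(V,U)$ has the same law as $(V-U,-U)$. For smooth $g$, therefore,

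$$\mathbb E\,V^T\nabla g(V)=\kappa\,\mathbb E\,U^T\big(\nabla g(V)-\nabla g(V-U)\big)=\kappa\,\mathbb E\int_0^1\nabla^2g(V-rU)[U,U]\,dr.$$

Taking $g$ quadratic shows that $V$ has covariance $\kappa\,\mathbb EUU^T$.

Let $Y=\alpha+\sqrt t\,V$ and $h(t)=\mathbb E\Psi_{1-t}(Y)$. Let $U'$ be formed like $U$ from a uniform pair of distinct indices that is independent of $\Gamma$. For $0<t<1$, Lemma 4(b) gives

$$\frac2\kappa h'(t)=\mathbb E\int_0^1\nabla^2\Psi_{1-t}(Y-r\sqrt t\,U)[U,U]\,dr-\mathbb E\mathcal A_Y(U').\tag{5}$$

Put $a=\mathbb E\mathcal J_Y(U)$. We claim that

$$|\mathbb E\mathcal A_Y(U')-\mathbb E\mathcal A_Y(U)|\le4\beta e^{6\beta}a.\tag{6}$$

Condition on the number of indices of $U'$ that lie in $\Gamma$, and ignore cases of probability zero. If the number is one, the conditional expectation is $\mathbb E\mathcal A_Y(U)$.

If the number is zero, the group and the pair have the law of $(\Gamma\setminus\{i\}\cup\{j'\},i,j)$, with $j'$ uniform outside $\Gamma\cup\{j\}$. This moves $Y$ by $\sqrt t\,w$, where $w=v_{j'}-v_i$. If the number is two, use $(\Gamma\setminus\{i'\}\cup\{j\},i,j)$, with $i'$ uniform in $\Gamma\setminus\{i\}$, and $w=v_j-v_{i'}$. In both cases $\mathbb E\mathcal J_Y(w)=a$, so Lemma 4(c) proves (6).

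Combining (5), (6) and Lemma 4(b),(c), we obtain

$$\operatorname{sign}(\lambda)\frac2\kappa h'(t)\le\Big(6\beta e^{6\beta}-\frac16e^{-6\beta}\Big)a\le0,$$

because $0.12e^{0.12}<0.14<e^{-0.12}/6$. Hence $\lambda h(1)\le\lambda h(0)$. By Lemma 4(a),

$$\lambda\,\mathbb E\operatorname{smax}_{1+\lambda}(\alpha+V)\le\lambda\Psi_1(\alpha)\le\lambda\,\mathbb E\operatorname{smax}_1(\alpha+G).$$

The two values of $\lambda$ give the two inequalities. □

### 3.2 Properties of $EGSO$ over all levels

From now on $G$ is again the vector of Definition 2. Theorem 1 shows that the Gaussian model describes every level of the hierarchy.

**Theorem 1** *Under Assumption 1, for $1\le k\le K$ and $r\ge0$,*

$$|D_k(r)-\varphi(r\sigma_k)|\le\frac{60\,rM\ln N}k.$$

*In particular, $EGSO(k)$ is within $60M(\ln N)/k$ of $RP-\varphi(\sigma_k)$. The latter is a concave function of $k$ on $[1,3K/4]$.*

**Proof.** The cases $k=K$ and $r=0$ are trivial. Otherwise apply Proposition 1 with $v_i=-ru_i/k$, $\beta=rM/k$, $\alpha=-\Delta$ and uniform $\mu$. The estimate follows from

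$$\max y-\theta\ln N\le\operatorname{smax}_\theta(y)\le\max y.$$

Treating $k$ as a real variable, we have

$$\frac{d^2\sigma_k}{dk^2}=\frac{3-4k/K}{4k^4\sigma_k^3}.$$

So $\sigma_k$ is convex for $k\le3K/4$. Since $\varphi$ is convex and nondecreasing, $\varphi(\sigma_k)$ is convex there as well. □

We next determine which shapes occur on scales larger than the error term.

**Definition 3** *A function $g:(0,1]\to[0,\infty)$ is a limit profile if there are instances satisfying Assumption 1, with $K\to\infty$, and numbers $a_K>0$ such that*

$$\frac{M\ln N}{Ka_K}\to0\qquad\text{and}\qquad\frac{RP-EGSO(\lceil tK\rceil)}{a_K}\to g(t)\quad\text{for all }t\in(0,1].$$

**Theorem 2** *A function $g$ is a limit profile if and only if $g(t)=\chi\big(\sqrt{(1-t)/t}\big)$ for a finite, convex, nondecreasing function $\chi$ on $[0,\infty)$ with $\chi(0)=0$.*

**Proof.** Let $g$ be a limit profile. The functions $\tau\mapsto\varphi(\tau/\sqrt K)/a_K$ are convex and nondecreasing, and they vanish at zero. By Theorem 1, their values at $\sqrt K\sigma_{\lceil tK\rceil}$ tend to $g(t)$. These points tend to $\sqrt{(1-t)/t}$. Monotonicity and the three-point inequality for convexity pass to the limit.

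Conversely, $\chi$ is a locally uniform limit of functions $\chi_n(\tau)=\max_{0\le j\le n}(\alpha_j\tau-b_j)$, with $\alpha_j,b_j\ge0$ and $\alpha_0=b_0=0$. Let $K$ be a multiple of $2^m$, and let $\xi_1,\dots,\xi_K$ list each vector of $\{-1,1\}^m$ equally often. Take as first-stage solutions the pairs $(j,x)$ with $0\le j\le n$ and $x\in\{-1,1\}^m$, and put

$$f_i(j,x)=b_j-\alpha_j\sqrt{\pi K/2}\;x^T\xi_i/m .$$

For fixed $n$ and $m$, the number $N$ is fixed and $M/K\to0$. Take $a_K=1$. By Theorem 1, the gap at level $\lceil tK\rceil$ tends to

$$\mathbb E\max_j\Big(\alpha_j\sqrt{\frac{1-t}t}\,\sqrt{\frac\pi2}\,\frac{\|\zeta\|_1}m-b_j\Big),$$

where $\zeta$ is standard Gaussian in $\mathbb R^m$. As $m\to\infty$, this tends to $\chi_n(\sqrt{(1-t)/t})$ by the law of large numbers. All these limits are locally uniform in $t$, so a diagonal sequence has the profile $g$. □

Every limit profile is therefore convex on $(0,3/4]$. On the other hand, the profile $\sqrt{(1-t)/t}$ is strictly concave on $[3/4,1]$. Beyond level $3K/4$, marginal benefits can increase at leading order.

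### 3.3 Marginal benefits over short windows

Throughout this subsection, $0<\rho\le1/3$ and $\Lambda=\ln(N/\rho)$, so that $\Lambda\ge1$. Lemma 5 replaces the additive error of Theorem 1 by a small change of scale. It applies even when $k$ is very close to $K$, which will be essential.

**Lemma 5** *There is an absolute constant $C_1$ with the following property. If $0<\varepsilon\le1/2$ and $\min(k,K-k)\ge C_1L^2\Lambda^2/\varepsilon^6$, then for $r>0$,*

$$\varphi\big((1-\varepsilon)r\sigma_k\big)-2rM\rho\le D_k(r)\le\varphi\big((1+\varepsilon)r\sigma_k\big)+2rM\rho.$$

**Proof.** Replacing $\Delta$ by $\Delta/r$, we may take $r=1$. Put $\gamma=\varepsilon/10$, $\sigma=\sigma_k$ and $m=\min(k,K-k)$.

Fix $x^*$ with $\Delta(x^*)=0$. Subtract the $x^*$ coordinate from all coordinates of $Z$, and do the same for $G$. This changes neither $D_k$ nor $\varphi$. Put $s_x=s(x,x^*)$. Coordinates with $s_x=0$ never make either maximum positive, so we retain only those with $s_x>0$. Define

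$$\tilde Z(x)=\frac{Z(x)}{\sigma s_x},\qquad\tilde G(x)=\frac{G(x)}{s_x},\qquad a_t(x)=\frac{\Delta(x)+t}{\sigma s_x}.$$

For $c>0$ we then have

$$D_k(1)=\int_0^\infty\mathbb P\big(\max(\tilde Z-a_t)>0\big)dt,\qquad\varphi(c\sigma)=\int_0^\infty\mathbb P\big(\max(c\tilde G-a_t)>0\big)dt.\tag{7}$$

We first compare the integrands. The summands of $\tilde Z$ have entries bounded by $L/(k\sigma)\le L\sqrt{2/m}$. After a zero coordinate is appended, Proposition 1 applies with $\beta=6L/\sqrt m$. For large $C_1$, we have $60\beta\Lambda\le\gamma^3$.

Give weight $\rho/N$ to each retained coordinate and the remaining weight to the zero coordinate. Then

$$(\max y-\theta\Lambda)^+-2\theta\rho\le\operatorname{smax}_\theta(y,0)\le(\max y)^+ .$$

Let $a$ be any vector, and let $Y,Y'$ be $\max(\tilde Z-a)$ and $\max(\tilde G-a)$ in either order. Proposition 1 gives

$$\mathbb E(Y+t-\gamma^3)^+\le\mathbb E(Y'+t)^++2\gamma^3\rho\qquad\text{for all real }t.$$

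Using this in both orders, we find

$$\gamma^2\,\mathbb P(Y>0)\le\mathbb E(Y+\gamma^2)^+-\mathbb EY^+\le\mathbb E(Y'+\gamma^2+\gamma^3)^+-\mathbb E(Y'-\gamma^3)^++4\gamma^3\rho.$$

Hence

$$\mathbb P(Y>0)\le(1+2\gamma)\,\mathbb P(Y'>-2\gamma^2)+\rho.$$

Suppose that $\min a\ge\gamma$. Then $a-2\gamma^2\ge(1-2\gamma)a$ and $a+2\gamma^2\le(1+2\gamma)a$. Put $c_\pm=1/(1\mp2\gamma)$. Applying the last inequality to $a$, and then in the other order to $a+2\gamma^2$, gives

$$\begin{aligned}\mathbb P\big(\max(\tilde Z-a)>0\big)&\le(1+2\gamma)\,\mathbb P\big(\max(c_+\tilde G-a)>0\big)+\rho,\\ \mathbb P\big(\max(c_-\tilde G-a)>0\big)&\le(1+2\gamma)\,\mathbb P\big(\max(\tilde Z-a)>0\big)+\rho.\end{aligned}\tag{8}$$

We now integrate. We have $\min a_t\ge\gamma$ for $t\ge t_0:=\max_x(\gamma\sigma s_x-\Delta(x))^+$. If $t_0>0$ is attained at $x$, then $t_0$ and $\Delta(x)$ are both at most $\gamma\sigma s_x$, and

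$$\varphi(c_\pm\sigma)\ge\mathbb E\big(c_\pm\sigma G(x)-\Delta(x)\big)^+\ge\sigma s_x\Big(\frac{0.9}{\sqrt{2\pi}}-\gamma\Big)\ge\frac{\sigma s_x}4.$$

So $t_0\le4\gamma\varphi(c_\pm\sigma)$ in all cases.

The range $t>M$ contributes nothing to the first integral in (7), because $Z\le M$. It contributes at most $NMe^{-m/2}\le M\rho$ to the second integral with $c=c_-$, because $\sigma s_x\le M/\sqrt m$. Using (8) for $t_0\le t\le M$, we obtain

$$D_k(1)\le(1+6\gamma)\varphi(c_+\sigma)+M\rho,\qquad(1-4\gamma)\varphi(c_-\sigma)\le(1+2\gamma)D_k(1)+2M\rho.$$

Convexity and $\varphi(0)=0$ allow us to move the factors inside $\varphi$. The result follows from $(1+6\gamma)c_+\le1+\varepsilon$ and $(1-4\gamma)c_-^2\ge1-\varepsilon$. □

Lemma 6 shows that the slope of the Gaussian model varies slowly.

**Lemma 6** *For $\tau>0$ and $c\ge1$, $\ \varphi'(c\tau)+M\rho\le c^{4\Lambda}\big(\varphi'(\tau)+M\rho\big)$.*

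**Proof.** Let $\varphi_\theta(\tau)=\mathbb E\operatorname{smax}_\theta(\tau G-\Delta)$ with uniform $\mu$. Let $\omega$ be the probability vector proportional to $e^{(\tau G-\Delta)/\theta}$. Gaussian integration by parts, as in [2], and direct differentiation give

$$\varphi_\theta'=\frac\tau{2\theta}\sum_{x,x'}\mathbb E[\omega(x)\omega(x')]\,s(x,x')^2,\qquad\tau\varphi_\theta''=\frac\tau{2\theta}\sum_{x,x'}\mathbb E\big[\omega(x)\omega(x')(G(x)-G(x'))^2\big].$$

For a pair with $s=s(x,x')>0$, write $G(x)-G(x')=s\zeta$ with $\zeta$ standard normal. Summed over pairs, the events $\zeta^2\le4\Lambda$ contribute at most $4\Lambda\varphi_\theta'$ to $\tau\varphi_\theta''$.

For the complementary events, use

$$\omega(x)\omega(x')\le\exp\big(-|\tau s\zeta-\Delta(x)+\Delta(x')|/\theta\big).$$

The right side has Lebesgue integral $2\theta/(\tau s)$ in $\zeta$. On $\zeta^2>4\Lambda$, the product of $\zeta^2$ and the normal density is at most $4\Lambda e^{-2\Lambda}$. So each pair contributes at most $4\Lambda s\rho^2/N^2$.

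Thus $\tau\varphi_\theta''\le4\Lambda(\varphi_\theta'+M\rho)$, which integrates to the claim for $\varphi_\theta$. As $\theta\to0$, the derivatives converge wherever $\varphi$ is differentiable. Right continuity covers the remaining points. □

Lemma 7 passes from values to slopes.

**Lemma 7** *Let $\Phi$ be convex and nondecreasing, let $\tau>0$, and let $0<\eta\le1/10$. Suppose that for $r\in\{1-\eta,1,1+\eta\}$,*

$$D(r)\ge D(1)+(r-1)w,\qquad\Phi\big((1-\eta^2)r\tau\big)-e\le D(r)\le\Phi\big((1+\eta^2)r\tau\big)+e.$$

*Then*

$$(1-3\eta)\tau\,\Phi'\big((1-3\eta)\tau\big)-\frac{2e}\eta\le w\le(1+3\eta)\tau\,\Phi'\big((1+3\eta)\tau\big)+\frac{2e}\eta.$$

**Proof.** We have

$$\eta w\le D(1+\eta)-D(1)\le\Phi\big((1+\eta^2)(1+\eta)\tau\big)-\Phi\big((1-\eta^2)\tau\big)+2e.$$

The two arguments differ by at most $\eta(1+3\eta)\tau$, and both are at most $(1+3\eta)\tau$. Similarly,

$$\eta w\ge D(1)-D(1-\eta)\ge\Phi\big((1-\eta^2)\tau\big)-\Phi\big((1+\eta^2)(1-\eta)\tau\big)-2e.$$

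Here the arguments differ by at least $\eta(1-3\eta)\tau$, and both are at least $(1-3\eta)\tau$. □

Theorem 3 is the main result of the paper. It shows that the Gaussian model predicts the gain over every window of levels that is not too short and does not start too early.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1)$, and let $1\le k<l\le K$ satisfy*

$$\min(k,\,l-k)\ \ge\ C\,L^2\Big(\frac{\ln(Nl/\delta)}\varepsilon\Big)^{16}.\tag{9}$$

*Then*

$$\Big|EGSO(l)-EGSO(k)-\big(\varphi(\sigma_k)-\varphi(\sigma_l)\big)\Big|\le\varepsilon\big(\varphi(\sigma_k)-\varphi(\sigma_l)\big)+\delta M.$$

**Proof.** Let $c_0>0$ be a small absolute constant and $C_2$ a large one. Put

$$\rho=\frac{c_0\delta}{l^2},\qquad\eta=\frac{c_0\varepsilon}\Lambda,\qquad m_1=\Big\lceil\frac{C_2L^2\Lambda^2}{\eta^{12}}\Big\rceil .$$

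For large $C$, condition (9) gives $\min(k,l-k)\ge m_1/\eta^2$. In particular, $1/\eta\le l$.

For $b\ge0$, write $a\approx b$ when $|a-b|\le O(\eta\Lambda)\,b+O(M\rho l^2)$. The implied constants will not depend on $c_0$. Define

$$\tau_j=\sqrt{1/j-1/l},\qquad\Phi_0(\tau)=\varphi\Big(\sqrt{\sigma_l^2+\tau^2}\Big)-\varphi(\sigma_l).$$

The function $\Phi_0$ is convex and nondecreasing, with $\Phi_0(0)=0$ and $\Phi_0(\tau_j)=\varphi(\sigma_j)-\varphi(\sigma_l)$. It therefore suffices to prove that $EGSO(l)-EGSO(k)\approx\Phi_0(\tau_k)$.

We have $\Phi_0'(\tau)=\tau\varphi'(\sigma)/\sigma$, where $\sigma=\sqrt{\sigma_l^2+\tau^2}$. So Lemma 6 and the monotonicity of $\varphi'$ give

$$\varphi'(c\tau)\approx\varphi'(\tau),\qquad\Phi_0'(c\tau)\approx\Phi_0'(\tau)\qquad\text{whenever }|c-1|\le10\eta.\tag{10}$$

Call a level $j$ *admissible* if $m_1\le j\le l-m_1$. The proof has three steps:

(i) the gains from admissible levels to level $l$ are described by a convex function $\Phi$;

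(ii) $\Phi'\approx\Phi_0'$ on $[2\eta\tau_k,2\tau_k]$;

(iii) integration gives the result.

*Step (i).* Let $B$ be a uniformly random $l$-subset of $S$. Regard $(f_i)_{i\in B}$ as an instance with $l$ scenarios. Its cost range is at most $M$, and $\tau_j$ plays the role of $\sigma_j$. Let $\varphi_B$ be its Gaussian model, and put $\Phi=\mathbb E\varphi_B$. Then $\Phi$ is convex and nondecreasing, with $\Phi(0)=0$.

We claim that the outlier ratio of $B$ is at most $4L$ with probability at least $1-\rho$. Fix a pair with $s=s(x,x')>0$, and put $z_i=u_i(x)-u_i(x')$. These numbers have mean zero, mean square at least $0.9s^2$, and absolute values at most $Ls$.

The Hoeffding and Chernoff bounds hold for sampling without replacement [7, Theorem 4]. So, except with probability $3e^{-l/(32L^2)}$, the mean of $z_i$ over $B$ is at most $s/4$ in absolute value and the mean square over $B$ is at least $0.45s^2$. The standard deviation within $B$ is then at least $s/2$, while deviations from the mean are at most $2Ls$. A union bound over at most $N^2$ pairs proves the claim.

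Let $\Gamma$ be a uniformly random $j$-subset of $B$. The average over $B$ of the function $D_j$ of the instance $B$ is

$$\bar D_j(r)=\mathbb E\max\big(r(F_B-F_\Gamma)-(F_B-\min F_B)\big).$$

By Lemma 2, $\bar D_j(1)=EGSO(l)-EGSO(j)$.

Let $j$ be admissible and $0<r\le2$. Apply Lemma 5, with accuracy $\eta^2$, to each $B$ whose outlier ratio is at most $4L$. For every other $B$, the quantities being compared are $O(M)$, since $\tau_j\sqrt{\ln N}\le1$. Averaging gives

$$\Phi\big((1-\eta^2)r\tau_j\big)-O(M\rho)\le\bar D_j(r)\le\Phi\big((1+\eta^2)r\tau_j\big)+O(M\rho).\tag{11}$$

*Step (ii).* Given $\Gamma$, the set $B\setminus\Gamma$ is a uniformly random $(l-j)$-subset of $S\setminus\Gamma$. Hence

$$\mathbb E[F_B-F_\Gamma\mid\Gamma]=\frac{(l-j)K}{l(K-j)}(F-F_\Gamma)=\frac{\tau_j^2}{\sigma_j^2}(F-F_\Gamma).$$

At $r=1$, the maximum in $\bar D_j$ is attained at $x_\Gamma$, which does not depend on $B$. Therefore

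$$\bar D_j(r)\ge\bar D_j(1)+(r-1)\frac{\tau_j^2}{\sigma_j^2}\,w_j.\tag{12}$$

This exact relation links the hierarchy inside the groups to the original hierarchy.

For admissible $j$, we have $\min(j,K-j)\ge m_1$. So Lemmas 5 and 7 apply to the original instance. Together with (3) and (10), they give $w_j\approx\sigma_j\varphi'(\sigma_j)$, with an additive error of only $O(M\rho/\eta)$. The slope in (12) thus equals $\tau_j\Phi_0'(\tau_j)$ to the same accuracy.

Now apply Lemma 7 to (11) and (12), and divide by $\tau_j\ge1/l$. This gives

$$\begin{aligned}\Phi'\big((1-3\eta)\tau_j\big)&\le\big(1+O(\eta\Lambda)\big)\Phi_0'(\tau_j)+O(M\rho l^2),\\ \Phi'\big((1+3\eta)\tau_j\big)&\ge\big(1-O(\eta\Lambda)\big)\Phi_0'(\tau_j)-O(M\rho l^2).\end{aligned}\tag{13}$$

The admissible $\tau_j$ form a fine grid. Consecutive ones have ratio at most $1+1/m_1\le1+\eta$. The two extreme ones satisfy

$$\frac{\tau_{l-m_1}^2}{\tau_k^2}\le\frac{m_1}{l-k}\le\eta^2,\qquad\frac{\tau_k^2}{\tau_{m_1}^2}\le\frac{m_1}k\le\eta^2.$$

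So for each $\tau\in[2\eta\tau_k,2\tau_k]$ there are admissible $j$ and $j'$ such that

$$(1+3\eta)\tau_{j'}\le\tau\le(1-3\eta)\tau_j,$$

with $\tau_j/\tau$ and $\tau_{j'}/\tau$ both within $10\eta$ of one. The monotonicity of $\Phi'$, together with (13) and (10), gives $\Phi'(\tau)\approx\Phi_0'(\tau)$.

*Step (iii).* Let $c=1\pm\eta^2$. Integrating the result of Step (ii) gives

$$\Phi(c\tau_k)-\Phi(2\eta\tau_k)\approx\Phi_0(c\tau_k)-\Phi_0(2\eta\tau_k).$$

The two subtracted terms are negligible. Convexity gives $\Phi_0(2\eta\tau_k)\le2\eta\Phi_0(\tau_k)$. Convexity and Step (ii) give

$$\Phi(2\eta\tau_k)\le2\eta\tau_k\Phi'(2\eta\tau_k)\le2\Phi_0(4\eta\tau_k)+O(M\rho l^2)\le8\eta\Phi_0(\tau_k)+O(M\rho l^2).$$

By (10), we also have $\Phi_0(c\tau_k)=c\int_0^{\tau_k}\Phi_0'(c\tau)\,d\tau\approx\Phi_0(\tau_k)$. Hence $\Phi((1\pm\eta^2)\tau_k)\approx\Phi_0(\tau_k)$.

The level $k$ is admissible, so (11) with $j=k$ and $r=1$ yields $EGSO(l)-EGSO(k)\approx\Phi_0(\tau_k)$. Taking $c_0$ small enough completes the proof. □

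Corollary 1 gives the requested condition for decreasing marginal benefit.

**Corollary 1** *Let Assumption 1 hold, and let $0<\varepsilon\le1/3$ and $0<\delta<1$. Put $m_0=CL^2(\varepsilon^{-1}\ln(NK/\delta))^{16}$. If $m\ge m_0$ and $m_0\le k\le l\le3K/4-m$, then*

$$EGSO(l+m)-EGSO(l)\le(1+3\varepsilon)\big(EGSO(k+m)-EGSO(k)\big)+3\delta M.$$

**Proof.** The concavity in Theorem 1 gives $\varphi(\sigma_l)-\varphi(\sigma_{l+m})\le\varphi(\sigma_k)-\varphi(\sigma_{k+m})$. Apply Theorem 3 to both windows, and use $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon\le2$. □

For instance, suppose that the first stage is binary and that $L$ and $\varepsilon$ are fixed. Windows of length polynomial in $n_1+\ln K$ then suffice, with an additive error of order $MK^{-10}$.

### 3.4 Counterexamples for $EGSO$

Each example is given as a table, which defines an SMIP as explained after Lemma 2.

**Remark 1** *Without a bound on $M$ or $N$, inequality (1) is the only restriction on $EGSO$.*

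Let $e_1\le\dots\le e_K$ be arbitrary. Take one solution for each nonempty $B\subseteq S$. It costs $e_{|B|}$ in the scenarios of $B$, and a sufficiently large amount in the others. Then $\min F_\Gamma=e_{|\Gamma|}$, so $EGSO(k)=e_k$.

**Remark 2** *Inequality (2) fails for single steps, even if $N=2$ and $L=1$.*

Let $K\ge4$ be even. One solution always costs $0$. The other costs $1$ in half of the scenarios and $-1$ in the rest.

A group of odd size has a nonzero total, and deleting one scenario cannot reverse its sign. So $EGSO(k+1)=EGSO(k)$ for even $k$. A group of even size has total zero with positive probability, and the subgroups obtained by one deletion then have a negative average optimal value. So $EGSO(k+1)>EGSO(k)$ for odd $k$.

**Remark 3** *The order of the error in Theorem 1 is optimal, and the factor $L^2$ in Corollary 1 cannot be replaced by a lower power of $L$.*

Let $3n\le K$, and let the solutions be the vectors $x\in\{1,2,3\}^n$. For each $j\le n$ and $a\in\{1,2,3\}$, one scenario costs $1$ if $x_j=a$ and $0$ otherwise. The other scenarios cost nothing. Then $M=2$ and $\ln N=n\ln3$. A group must pay for coordinate $j$ exactly when it contains all three scenarios of that coordinate. Hence

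$$EGSO(k)=\frac{n(k-1)(k-2)}{K(K-1)(K-2)}.$$

The marginal benefit is strictly *increasing* at every level.

Take $K=4m$ and any $n\le m$. Then

$$EGSO(m)-2\,EGSO(2m)+EGSO(3m)\ge\frac n{32m}.$$

Every function that is concave on $[1,3K/4]$ therefore differs from $EGSO$, at one of these three levels, by at least $n/(128m)\ge M(\ln N)/(300m)$. This proves the first claim.

For $n=1$ we have $L^2=(K-1)/2$, so $m\ge L^2/2$. The gain over $[2m,3m]$ is more than $5/3$ times the gain over $[m,2m]$, and both have order $1/K$. Taking $\varepsilon=1/10$, $\delta=K^{-2}$ and $K$ large proves the second claim.

## 4 The shape of the upper bounds

We first answer the monotonicity question of [14].

**Remark 4** *The bound $EFGS(k)$ need not be nonincreasing in $k$.*

Take three first-stage solutions and four scenarios of probability $1/4$, with total costs

$$q_0=(0,-1,-1),\qquad q_1=(0,4,4),\qquad q_2=(0,-12,10),\qquad q_3=(0,10,-12).$$

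Then $F=(0,\frac14,\frac14)$. The group $\{1\}$ selects the first solution. That solution is not optimal for any group of size two, nor for the reference scenario alone. Thus $EFGS(1)=0$, $EFGS(2)=\frac14$ and $EFGS(3)=0$. The marginal benefit of $EFGS$ does not decrease here either.

A positive statement holds for the average cost of the group solutions.

**Definition 4** *For a uniformly random $k$-subset $\Gamma$, let $AFGS(k)=\mathbb EF(x_\Gamma)$.*

By definition, $RP\le EFGS(k)\le AFGS(k)=EGSO(k)+w_k$. Theorem 4 shows that past progress of the lower bound controls the remaining distance between the bounds. It also shows that $AFGS$ is nearly monotone.

**Theorem 4** *Under Assumption 1, if $k\ge1$ and $4k\le l\le K$, then*

$$EFGS(l)-EGSO(l)\le\frac{\sigma_l}{\sigma_k-\sigma_l}\big(EGSO(l)-EGSO(k)\big)+\frac{90M\ln N}k,\tag{14}$$

*where $\sigma_l/(\sigma_k-\sigma_l)\le1$. Moreover,*

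$$AFGS(l)\le AFGS(k)+\frac{180M\ln N}k.$$

**Proof.** The case $l=K$ is trivial. Otherwise put $r=\sigma_k/\sigma_l$, so that $r\ge2$. Let $e_j=60M(\ln N)/j$ and $g=EGSO(l)-EGSO(k)$.

By Theorem 1, $D_l(r)\le D_k(1)+e_k+re_l$. With (3), this gives

$$(r-1)w_l\le g+e_k+re_l.$$

Since $(e_k+re_l)/(r-1)\le e_k+2e_l\le\frac32e_k$, we obtain $w_l\le g/(r-1)+\frac32e_k$. This implies (14).

In the same way, $D_k(1/r)\le D_l(1)+e_l+e_k/r$ gives

$$g\le(1-1/r)w_k+e_l+e_k/r.$$

Hence $rg/(r-1)\le w_k+\frac32e_k$. Therefore $AFGS(l)-AFGS(k)=g+w_l-w_k\le3e_k$. □

Since $RP\le EFGS(l)$, inequality (14) turns two lower bounds into an upper bound on $RP$, given bounds on $M$ and $N$. Its coefficient cannot be reduced. For the profile $\sqrt{(1-t)/t}$, the gap $RP-EGSO(l)$ equals the first term on the right side to leading order. Extrapolation in the sample size has long been used to reduce bias when the rate of decay of the bias is assumed [5]. No such assumption is made here.

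## 5 Discussion and future work

The decreasing marginal benefit conjectured in [14] fails as an exact statement. Under Assumption 1, two approximate forms hold up to level $3K/4$. The first has an additive error of optimal order. The second has a small relative error, and applies to windows whose length is $L^2$ times a polylogarithmic factor. Both come from the convexity of one function, which depends only on the first two moments of the scenario costs.

These results concern groups that are large compared with $\ln N$. They give no useful guarantee at the small group sizes used in the experiments of [14], and we report no computations. The function $\varphi$ may itself be hard to evaluate, although Corollary 1 and Theorem 4 can be used without it.

We have not tried to optimize the constant $60$ or the exponent $16$. It would be useful to know the shortest window for which Theorem 3 holds. The outlier ratio can be large when the first stage is continuous, because nearby solutions may differ in very few scenarios. A local law with a small additive error in place of the dependence on $L$ would cover such problems. Programs that violate Assumption 1, and programs with more than two stages, remain open.

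## References

[1] Birge, J.R.: The value of the stochastic solution in stochastic linear programs with fixed recourse. Mathematical Programming **24**, 314–325 (1982)

[2] Chatterjee, S.: An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424 (2005)

[3] Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Annals of Statistics **41**, 2786–2819 (2013)

[4] Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y.: Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474 (2026)

[5] Gray, H.L., Schucany, W.R.: The Generalized Jackknife Statistic. Marcel Dekker, New York (1972)

[6] He, H., Cheng, G.: The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649 (2026)

[7] Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**, 13–30 (1963)

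[8] Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T.: The sample average approximation method for stochastic discrete optimization. SIAM Journal on Optimization **12**, 479–502 (2002)

[9] Lopes, M.E., Masini, R.: High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923 (2026)

[10] Maggioni, F., Pflug, G.C.: Bounds and approximations for multistage stochastic programs. SIAM Journal on Optimization **26**, 831–855 (2016)

[11] Mak, W.-K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Operations Research Letters **24**, 47–56 (1999)

[12] Prékopa, A.: On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) **34**, 335–343 (1973)

[13] Ryan, K., Ahmed, S., Dey, S.S., Rajan, D., Musselman, A., Watson, J.-P.: Optimization-driven scenario grouping. INFORMS Journal on Computing **32**, 805–821 (2020)

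[14] Sandıkçı, B., Kong, N., Schaefer, A.J.: A hierarchy of bounds for stochastic mixed-integer programs. Mathematical Programming **138**, 253–272 (2013)

[15] Sandıkçı, B., Özaltın, O.Y.: A scalable bounding method for multistage stochastic programs. SIAM Journal on Optimization **27**, 1772–1800 (2017)

[16] Shapiro, A.: Asymptotic analysis of stochastic programs. Annals of Operations Research **30**, 169–186 (1991)

[17] Stein, C.: Approximate Computation of Expectations. Institute of Mathematical Statistics, Hayward, CA (1986)
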